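# Attainable breakdown points of global and smooth dispersion and regression functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davies (1993) constructed a globally defined, linearly equivariant and locally Lipschitz dispersion functional with breakdown point $\kappa/3$ in a weak metric based on strips. Here $1-\kappa<1$ is the largest mass which the design puts on a hyperplane through the origin. He conjectured that this value cannot be exceeded at one distribution without a loss at another. Section 3 proves the conjecture, in the same metric, for linearly equivariant dispersion and regression functionals. It shows more generally that a positive lower bound $\beta(\kappa)$ for the breakdown point can hold at all nondegenerate distributions only if $\beta(u)+\beta(v)\le\max\{u,v-u\}$ for $0<u\le v\le1$. Sections 4 to 6 show that this condition is also sufficient in both problems. The functionals can moreover be taken to be locally uniformly Fréchet differentiable in the strip metric at every nondegenerate distribution. Section 7 contains the resulting characterization and examples.

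*Key words and phrases.* Breakdown point, Fréchet differentiability, global definability, linear equivariance, exact fit.

## 1. Introduction.

**1.1. Contents.** Subsections 1.2 to 1.4 describe the problem, earlier work and the results. Section 2 treats the strip metric and defines the smoothness we shall obtain. Section 3 bounds the sum of the breakdown points at two distributions. Section 4 provides a smooth substitute for conditions involving the heaviest hyperplane. It is applied to dispersion in Section 5 and to regression in Section 6. The upper and lower bounds are put together in Section 7.

**1.2. Three questions.** Let $\kappa(P)$ be the mass which the design of $P$ puts outside its heaviest hyperplane through the origin. Theorem 6.4 of Davies (1993) gives a linearly equivariant dispersion functional which is defined whenever $\kappa(P)>0$. With respect to the strip metric it is locally Lipschitz and has breakdown point $\kappa(P)/3$. The upper bound proved in that paper is $\kappa(P)/2$. Three questions are left open there.

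Q1. Is $\kappa/3$ best possible, in the sense that a larger breakdown point at one distribution forces a smaller one at another? This is conjectured in subsection 1.4 of that paper and made precise after its Theorem 4.5.

Q2. Can Lipschitz continuity be strengthened to Fréchet differentiability, the property called DP4? The difficulty is that $\kappa$ enters the construction and is not differentiable.

Q3. Is there a globally defined, high breakdown, linearly equivariant regression functional which is differentiable, or at least locally Lipschitz, everywhere?

**1.3. Earlier work.** Davies and Gather (2005) derive the bound $\kappa/2$ for general groups. They also give a modified median absolute deviation on the line. Its breakdown point has the factor $1/3$ for the Kuiper metric with one interval and the factor $1/2$ for that with three intervals. This concerns a particular functional and does not decide Q1.

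As to differentiability, Davies (1992) obtains it together with a high breakdown point at elliptical distributions. Davies (1998) obtains locally uniform linearizability for one-dimensional location and scale. The $t_\nu$-functionals are analytic on a weakly open dense set of distributions [Dudley, Sidenko and Wang (2009)], but their breakdown point at smooth distributions on $\mathbb R^k$ is $1/(k+\nu)$ [Dümbgen and Tyler (2005)]. For regression, Fasano, Maronna, Sued and Yohai (2012) prove a weak form of differentiability of S- and MM-functionals under model and moment assumptions. These functionals have unbounded influence. We know of no published answer to Q1, Q2 or Q3.

**1.4. Results.** We answer all three questions affirmatively, as a special case of the following characterization. Let $\beta:(0,1]\to(0,\infty)$ be any function. There is a linearly equivariant dispersion functional whose breakdown point in the strip metric is at least $\beta(\kappa(P))$ at every $P$ with $\kappa(P)>0$ if and only if

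$$\beta(u)+\beta(v)\le\max\{u,\,v-u\},\qquad 0<u\le v\le 1. \tag{1.1}$$

The same holds for regression. Whenever (1.1) holds, the functionals can be chosen locally uniformly Fréchet differentiable in the strip metric, with Taylor expansions of every order.

The function $\beta(v)=v/3$ satisfies (1.1), and we show that it cannot be improved even at a single distribution. Other solutions give any breakdown point below $1/2$ at all designs which do not charge hyperplanes. For dispersion, the constants in the expansions are uniform on every ball about $P$ of radius less than $\beta(\kappa(P))$. In addition, one smooth dispersion functional attains $\kappa/3$ in the strip metric and $\kappa/2$ in total variation.

For regression we prove uniformity only on a sufficiently small ball about each distribution. We make no claims about efficiency or computation.

**1.5. Notation.** Let $k\ge1$. A design distribution is a probability measure on $\mathbb R^k$. A regression distribution is a probability measure $Q$ on $\mathbb R^{k+1}$, with points $z=(x,y)$ and design $Q_X$, the law of $x$. We write $p$ for $k$ or $k+1$. All subspaces and hyperplanes are linear. The image of $Q$ under a map $A$ is $Q^A$, and $\delta_0$ is the unit mass at the origin.

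For a finite measure $\mu$ on $\mathbb R^p$, let $\Delta(\mu)$ be the largest mass of a hyperplane of $\mathbb R^p$. The maximum is attained by upper semicontinuity. Put $\kappa(Q)=1-\Delta(Q)$ for a design distribution and $\kappa(Q)=1-\Delta(Q_X)$ for a regression distribution. We call $Q$ *nondegenerate* if $\kappa(Q)>0$. A functional is *global* if it has exactly one value at each nondegenerate distribution.

A dispersion functional takes values in the positive definite $k\times k$ matrices. It is (linearly) *equivariant* if $T(Q^L)=LT(Q)L^T$ for all nonsingular $L$. A regression functional takes values $(b,s)\in\mathbb R^k\times[0,\infty)$. It is *equivariant* if each transformation

$$A(x,y)=(\Gamma x,\ \alpha_0y+x^Th),\qquad \det\Gamma\ne0,\ \alpha_0\neq0, \tag{1.2}$$

changes $(b,s)$ into $(\Gamma^{-T}(\alpha_0b+h),|\alpha_0|s)$.

## 2. Metrics, breakdown points and smoothness.

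**2.1. The strip metric.** A strip is a set $S=S(\theta,c)=\{z:|\theta^Tz|\le c\}$ with $\theta\in\mathbb R^p$ and $c\ge0$. Put $S^\eta=S(\theta,e^\eta c)$. The pseudometric $d_{\mathfrak H}$ of Davies (1993), here written $d$, is

$$d(P,Q)=\inf\{\eta>0:\ P(S)\le Q(S^\eta)+\eta\text{ and }Q(S)\le P(S^\eta)+\eta\text{ for all }S\}.$$

It is linearly invariant. As strips are closed, the inequalities also hold for $\eta=d(P,Q)$. Hence the balls $B(P,\eta)=\{Q:d(P,Q)\le\eta\}$ are convex. Clearly $d(P_X,Q_X)\le d(P,Q)$.

Let $\rho(t)=\int_0^1\mathbf 1\{|t|\le e^s\}\,ds$. We write $\rho_\theta Q$ for the measure with $Q$-density $\rho(\theta^Tz)$, and set

$$F_Q(\theta)=1-\int\rho(\theta^Tz)\,dQ(z).$$

**Lemma 2.1.** *If $d(P,Q)\le\eta$, then for every subspace $V$ (including $\mathbb R^p$), every strip $S$ and every $\theta$,*

$$Q(V\cap S)\le P(V\cap S^\eta)+\eta,\qquad |P(V)-Q(V)|\le\eta,\qquad |(\rho_\theta P)(V)-(\rho_\theta Q)(V)|\le2\eta .$$

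*In particular, $|\kappa(P)-\kappa(Q)|\le\eta$ and $|F_P-F_Q|\le2\eta$.*

**Proof.** By Fubini's theorem there is a $\xi\in V^\perp$ for which $\{\xi^Tz=0\}\setminus V$ is $(P+Q)$-null. The indicator of $S(\theta+n\xi,c)$ then converges almost everywhere to that of $V\cap S(\theta,c)$. This gives the first inequality, and the case $\theta=0$ gives the second. Integrating the first inequality with $c=e^s$, we obtain

$$(\rho_\theta Q)(V)\le\int_\eta^{1+\eta}P(V\cap S(\theta,e^s))\,ds+\eta\le(\rho_\theta P)(V)+2\eta .$$

The roles of $P$ and $Q$ may be exchanged. □

**Lemma 2.2.** *Let $Q_n\in B(P,\eta)$.*

(i) *If $\theta_n\to0$, then $\limsup F_{Q_n}(\theta_n)\le\eta$.*

(ii) *If $\|\theta_n\|\to\infty$, $\theta_n/\|\theta_n\|\to\xi$ and $H=\xi^\perp$, then*

$$\liminf F_{Q_n}(\theta_n)\ge1-P(H)-\eta,\qquad\limsup\,(\rho_{\theta_n}Q_n)(H^c)\le2\eta .$$

**Proof.** We have

$$P(S(\theta_n,e^{-\eta}))-\eta\le1-F_{Q_n}(\theta_n)\le P(S(\theta_n,e^{1+\eta}))+\eta .$$

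The left inequality gives (i). In case (ii), dominated convergence shows that $P(S(\theta_n,c)\setminus H)\to0$ for each $c$, so the right inequality gives the first claim.

For the second claim put $S_i=S(\theta_n,e^{1+i\eta})$. For fixed $i\ge1$, Lemma 2.1 yields

$$(\rho_{\theta_n}Q_n)(H^c)\le Q_n(S_i)-Q_n(S_i\cap H)\le P(S_{i+1}\cap H)-P(S_{i-1}\cap H)+2\eta+o(1).$$

Averaging over $i=1,3,\dots,2m-1$ gives the bound $1/m+2\eta+o(1)$, and $m$ is arbitrary. □

As the unit sphere is compact, Lemma 2.2 yields bounds which hold uniformly on $B(P,\eta)$ for all sufficiently small, or all sufficiently large, $\theta$. It will be used in this way.

**2.2. Breakdown points.** A functional is *bounded* on a set of distributions if $\lambda_{\max}+\lambda_{\min}^{-1}$, respectively $\|b\|+s$, is bounded there. Its breakdown point at $P$ is

$$\varepsilon^*(T,P)=\inf\{\eta>0:\ T\text{ is not bounded on }B(P,\eta)\}.$$

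For another metric $d'$ we write $\varepsilon^*(T,P,d')$. In all upper bounds $T$ may be set valued, and an empty value counts as unbounded. Theorems 3.1 and 3.2 of Davies (1993) state that

$$\varepsilon^*(T,P,d')\le\kappa(P)/2 \tag{2.1}$$

for every equivariant $T$ and every invariant $d'$ not exceeding the total variation metric. This includes $d'=d$.

**2.3. Smoothness.** A functional $T$ with values in a Euclidean space is *uniformly smooth* on a convex set $\mathcal C$ if there are constants $C_0,C_1,\dots$ such that the following hold for all $P,Q\in\mathcal C$.

S1. The function $t\mapsto T(P+t(Q-P))$ is infinitely differentiable on $[0,1]$. For each $r\ge0$ its $r$th derivative is bounded by $C_r\,d(P,Q)^r$.

S2. Its derivative at $0$ is $\int\phi_P\,d(Q-P)$, where $\phi_P$ is a Borel function which does not depend on $Q$ and is bounded by $C_1$.

We call $T$ *smooth* if each point of its domain is the centre of a ball of positive radius on which $T$ is uniformly smooth.

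A uniformly smooth functional is Lipschitz on $\mathcal C$ and satisfies

$$\Big\|T(Q)-T(P)-\int\phi_P\,d(Q-P)\Big\|\le\tfrac12C_2\,d(P,Q)^2,\qquad P,Q\in\mathcal C. \tag{2.2}$$

A smooth functional is therefore locally uniformly Fréchet differentiable, with a bounded influence function. The strips form a Vapnik–Chervonenkis class, so the empirical measure satisfies $d(\hat P_n,P)=O_p(n^{-1/2})$ uniformly in $P$. Thus (2.2) linearizes $T(\hat P_n)$ with an error $O_p(1/n)$, locally uniformly in $P$.

By the chain rule, a $C^\infty$ function of finitely many uniformly smooth functionals is uniformly smooth, provided their joint range lies in a compact subset of its open domain. By Lemma 2.1, $Q(V)$ and $F_Q(\theta)$ are uniformly smooth on the set of all distributions, with constants independent of $V$ and $\theta$.

## 3. An upper bound for pairs of distributions.

**3.1. The bound.** The proof of (2.1) mixes $P$ with a distant image of itself. We use the same device with a distant image of a different distribution, chosen so that strips can barely separate the two.

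**Theorem 3.1.** *Let $T$ be an equivariant dispersion or regression functional, and let $0<u\le v=\kappa(P)$. Then*

$$\varepsilon^*(T,P)+\inf_{P':\,\kappa(P')=u}\varepsilon^*(T,P')\le\max\{u,\,v-u\}.$$

**Proof.** Write $D=\max\{u,v-u\}$, so that $D\ge v/2$. If $\varepsilon^*(T,P)=0$, the claim follows from (2.1). Otherwise fix $\epsilon$ with $0<2\epsilon<\varepsilon^*(T,P)$ and put

$$\lambda=(\varepsilon^*(T,P)-2\epsilon)/D .$$

By (2.1) we have $0<\lambda<1$. The functional $T$ is bounded on $B(P,\lambda D+\epsilon)$.

Choose a unit vector $\xi\in\mathbb R^k$ such that $H=\{z:\xi^Tx=0\}$ has $P(H)=1-v$. In the dispersion problem, where $z=x$, let $\zeta=\xi$. In the regression problem let $\zeta=(\xi,K)$, where $K$ is so large that $\|b\|\le K-1$ for all values of $T$ on $B(P,\lambda D+\epsilon)$. Define

$$g_rz=z+(r-1)(\xi^Tx)\,\zeta,\qquad r>0 .$$

These maps fix $H$ pointwise and satisfy $g_rg_{r'}=g_{rr'}$. In the dispersion problem $g_r$ multiplies $\det T$ by $r^2$. In the regression problem $g_r$ is of the form (1.2), and it divides $\xi^Tb-K$ by $r$.

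Let $\mu$ and $\nu$ be the restrictions of $P$ to $H$ and $H^c$. Put $m=\epsilon^{-1}\log\frac{e^\epsilon+1}{e^\epsilon-1}$, and for $R\ge1$ define

$$G_R=\frac1m\int_0^m\nu^{\,g_{R\exp(s)}}\,ds,\qquad P_R=\mu+(v-u)\delta_0+\frac uv\,G_R .$$

Then $P_R$ is a probability measure and $P_R=P_1^{g_R}$.

We first show that $\kappa(P_1)=u$. Let $H'=\{z:\xi'^Tx=0\}$ with $\xi'\ne0$. If $z\notin H'$, then $g_rz\in H'$ for at most one $r$. Hence $G_1(H')\le\nu(H')$, and

$$P_1(H')\le P(H')+v-u\le1-u .$$

Equality holds for $H'=H$.

Next we compare $P$ and $P_R$ on a strip $S=S(\gamma,c)$. Let $z\notin S^\epsilon$ and write $\gamma^Tg_rz=a+(r-1)a'$, where $|a|=|\gamma^Tz|>e^\epsilon c$. The set of $r\ge1$ with $g_rz\in S$ is either empty or the interval with endpoints $1+(|a|\pm c)/|a'|$. The ratio of these endpoints is at most

$$\frac{|a|+c}{|a|-c}\le\frac{e^\epsilon+1}{e^\epsilon-1}=e^{m\epsilon}.$$

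Consequently $G_R(S)\le\nu(S^\epsilon)+\epsilon$. Every strip contains the origin, so we also have $P_R(S)\ge\mu(S)+v-u\ge P(S)-u$. Together these give

$$P_R(S)\le P(S^\epsilon)+D+\epsilon,\qquad P(S)\le P_R(S)+D. \tag{3.1}$$

Let $Q_R=(1-\lambda)P+\lambda P_R$, which is nondegenerate. From (3.1),

$$d(P,Q_R)\le\lambda D+\epsilon,\qquad d\big(P_1,Q_R^{\,g_{1/R}}\big)=d(P_R,Q_R)\le(1-\lambda)D+\epsilon .$$

By the first inequality $T(Q_R)$ is bounded as $R\to\infty$. It follows that $T(Q_R^{\,g_{1/R}})$ is unbounded. Indeed, its determinant tends to $0$ in the dispersion problem, and $|\xi^Tb-K|\ge R$ in the regression problem. The second inequality now gives

$$\varepsilon^*(T,P_1)\le(1-\lambda)D+\epsilon=D-\varepsilon^*(T,P)+3\epsilon .$$

As $\epsilon$ may be arbitrarily small, the theorem follows. □

The choice $u=v/2$ answers Q1.

**Corollary 3.1.** *Let $T$ be an equivariant dispersion or regression functional. If $\varepsilon^*(T,P)>\kappa(P)/3$ at some nondegenerate $P$, then $\varepsilon^*(T,P')<\kappa(P')/3$ at some $P'$ with $\kappa(P')=\kappa(P)/2$.*

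**3.2. Designs with an intercept.** The distribution $P_1$ above has an atom at the origin when $u<v$. For $k\ge2$, condition (1.1) remains necessary even if the bound $\varepsilon^*(T,P)\ge\beta(\kappa(P))$ is demanded only at designs with $x_1=1$.

To see this, write $z=(1,z')$. Let $z'$ have the law $(1-v)\delta_0+vN(0,I)$ under $P$. Define $g_r$ as above with $\xi^Tx=x_2$, and put $C=\sup_{R\ge1}\|g_{1/R}\|<\infty$. Let $z'$ have the law $(1-u)\delta_0+uN(0,C^2I)$ under $P_1$, and set $P_R=P_1^{g_R}$. Then $\kappa(P)=v$ and $\kappa(P_1)=u$.

Under $P$ and $P_R$, a linear form in $z'$ has laws $(1-v)\delta_0+vN(0,\sigma^2)$ and $(1-u)\delta_0+uN(0,\sigma_R^2)$ with $\sigma_R\ge\sigma$. These laws differ by at most $D$ on intervals centred at $0$. By symmetry they differ by at most $D$ on all intervals. So (3.1) holds, and the last step of the proof applies unchanged.

## 4. Smooth indicators.

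**4.1. Approximating $\Delta$.** In this subsection $\mu$ and $\nu$ are measures on $\mathbb R^p$ of mass at most 1. We write $\|\mu-\nu\|=\sup_V|\mu(V)-\nu(V)|$, the supremum being over all subspaces.

**Lemma 4.1.** *Let $\tau>0$. At most $\tau^{-j}$ subspaces $V$ of dimension $j$ satisfy $\mu(V\setminus V')\ge\tau$ for all subspaces $V'\subsetneq V$.*

**Proof.** Choose $j$ points of $V$ successively, each outside the span of its predecessors. This shows that the ordered bases of $V$ have $\mu^{\otimes j}$-measure at least $\tau^j$. Different subspaces have disjoint sets of bases. □

The next construction is modelled on Kuiper's smooth norm on the sequence space $c_0$; see Bonic and Frampton (1966). A penalty on the dimension brings Lemma 4.1 into play.

**Lemma 4.2.** *For $0<\epsilon\le1$ there is a linearly invariant functional $\Delta_\epsilon$ with $|\Delta_\epsilon-\Delta|\le\epsilon$. It satisfies S1 and S2 on the set of all measures of mass at most 1, with $\|\mu-\nu\|$ in place of $d$. Locally it is a $C^\infty$ function of finitely many of the numbers $\mu(V)$.*

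**Proof.** Let $\tau=\epsilon/(4p)$. For proper subspaces $V$ put

$$a_V(\mu)=\mu(V)-4\tau\dim V,\qquad a(\mu)=\sup_Va_V(\mu),\qquad\mathcal V(\mu)=\{V:a_V(\mu)>a(\mu)-3\tau\}.$$

If $V\in\mathcal V(\mu)$ and $V'\subsetneq V$, then $\mu(V\setminus V')\ge a_V(\mu)-a_{V'}(\mu)+4\tau>\tau$. By Lemma 4.1, $\mathcal V(\mu)$ has at most $N=\sum_{j<p}\tau^{-j}$ elements.

Let $\psi(s)=2\exp(1-\tau/s)$ for $s>0$, and $\psi(s)=0$ otherwise. Define $\Delta_\epsilon(\mu)$ as the solution $m$ of

$$\sum_V\psi(a_V(\mu)-m)=1 .$$

For $a(\mu)-\tau\le m\le a(\mu)$ only members of $\mathcal V(\mu)$ contribute. On this interval the sum decreases continuously and strictly from a value of at least 2 to 0. The solution is therefore unique and lies in the interval. This gives invariance and $|\Delta_\epsilon-\Delta|\le4\tau(p-1)+\tau\le\epsilon$.

If $\|\nu-\mu\|<\tau$, every $V$ which contributes to the equation for $\nu$ belongs to $\mathcal V(\mu)$. For such $\nu$,

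$$\Delta_\epsilon(\nu)=h_n\big((a_V(\nu))_{V\in\mathcal V(\mu)}\big),\qquad n=|\mathcal V(\mu)|\le N,$$

where $h_n:\mathbb R^n\to\mathbb R$ is defined by $\sum_i\psi(t_i-h_n(t))=1$. By the implicit function theorem $h_n$ is $C^\infty$. Its arguments lie in $[-1,1]^n$ and only finitely many $n$ occur, so its derivatives of each order are bounded independently of $\mu$. This proves S1. It also proves S2, with $\phi_\mu=\sum_V(\partial_Vh_n)\mathbf 1_V$. □

**4.2. Brackets.** Any fixed $\epsilon$ would cost some of the breakdown point. We therefore use all $\epsilon=1/j$ at once, as in Whitney's (1934) construction of a smooth function with a prescribed zero set.

Let $t(Q)=(t_1(Q),\dots,t_m(Q))$. Each coordinate is either a uniformly smooth real functional on a convex set $\mathcal C$, or one of $\Delta(Q)$, $\Delta(Q_X)$ and $\Delta(\rho_\theta Q)$. Let $t^{(j)}(Q)$ be obtained by replacing $\Delta$ by $\Delta_{1/j}$ in coordinates of the second kind.

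Let $O\subset\mathbb R^m$ be open, and use the maximum norm on $\mathbb R^m$. Fix compactly supported $C^\infty$ functions $\omega_j:\mathbb R^m\to[0,1]$ such that

$$\omega_j(t)=0\ \text{ if }\operatorname{dist}(t,O^c)\le1/j,\qquad\omega_j(t)=1\ \text{ if }\operatorname{dist}(t,O^c)\ge2/j\text{ and }\|t\|\le j .$$

Let $L_j\ge1$ bound the partial derivatives of $\omega_j$ of order at most $j$, and also the constants $C_0,\dots,C_j$ of $\Delta_{1/j}$ in dimensions $k$ and $k+1$. We define the *bracket*

$$\langle t(Q)\in O\rangle=\sum_{j\ge1}2^{-j}L_j^{-j}\,\omega_j\big(t^{(j)}(Q)\big).$$

Usually we write the conditions which define $O$ inside the bracket.

**Lemma 4.3.** *The bracket takes values in $[0,1]$ and vanishes if $t(Q)\notin O$. For each compact $K\subset O$ it is bounded away from 0 on $\{Q:t(Q)\in K\}$. It is uniformly smooth on $\mathcal C$. Its constants depend only on $k$, the $\omega_j$, the $L_j$ and the constants of the coordinates of the first kind.*

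**Proof.** We have $\|t^{(j)}-t\|\le1/j$. So all terms vanish if $t\notin O$. For compact $K\subset O$ there is one $j$ such that $\omega_j(t^{(j)})=1$ whenever $t\in K$.

By Lemmas 2.1 and 4.2, each term is uniformly smooth. For $j>r$, the chain rule bounds the $r$th derivative of the $j$th term along a segment by

$$C\,2^{-j}L_j^{-j}L_j^{r+1}d(P,Q)^r\le C\,2^{-j}d(P,Q)^r ,$$

with $C$ independent of $j$. The function $\phi_P$ of the $j$th term is likewise $O(2^{-j})$. The series may therefore be differentiated term by term. □

By a *weight* we mean a bracket $W_Q(\theta)$ whose coordinates are taken from $\Delta(Q)$, $\Delta(Q_X)$, $\Delta(\rho_\theta Q)$ and $F_Q(\theta)$. Since $\Delta_\epsilon$ is invariant,

$$W_{Q^A}(\theta)=W_Q(A^T\theta) \tag{4.1}$$

for every transformation $A$ of the problem at hand.

**Lemma 4.4.** *Suppose there are constants $c,r,R>0$ such that a weight satisfies*

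$$c\,\mathbf 1\{\|\theta\|\le r\}\le W_Q(\theta)\le\mathbf 1\{\|\theta\|\le R\} \tag{4.2}$$

*for all $Q$ in a convex set $\mathcal C$. Then*

$$M(Q)=\int\theta\theta^TW_Q(\theta)\,d\theta\Big/\int W_Q(\theta)\,d\theta$$

*is uniformly smooth on $\mathcal C$, and its values lie in a compact set of positive definite matrices.*

**Proof.** The second claim is immediate from (4.2). The constants in Lemma 4.3 do not depend on $\theta$, so S1 passes to both integrals by dominated convergence.

The measure $\rho_\theta P$ is continuous in $\theta$ in total variation. Hence, locally in $\theta$, the function $\phi_P$ of each term of the bracket is a finite linear combination of $\rho(\theta^Tz)$, indicators $\mathbf 1_V(z)$ and their products, with coefficients continuous in $\theta$. It is therefore jointly Borel in $(\theta,z)$, and S2 follows from Fubini's theorem. Finally, the denominator is bounded away from 0. □

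## 5. Global dispersion functionals.

**5.1. A functional for every solution of (1.1).** Stahel (1981) and Donoho (1982) built dispersion functionals from one-dimensional projections. Davies (1993) took the moment matrix of a convex body determined by projections. We keep the moment matrix, but take it over the vectors $\theta$ and with a smooth weight.

Let $\beta>0$ satisfy (1.1). The case $u=v$ shows that $\beta(v)\le v/2$. Define the open set

$$U=\{(w,f)\in\mathbb R^2:\ |w-v|<\beta(v)\text{ and }f<\beta(v)\text{ for some }v\in(0,1]\}.$$

Condition (1.1) is used through the implication

$$|w-v|<\beta(v)\ \text{ and }\ (w,f)\in U\quad\Longrightarrow\quad f<v-\beta(v). \tag{5.1}$$

To prove it, choose $u$ with $|w-u|<\beta(u)$ and $f<\beta(u)$. Then $|u-v|<\beta(u)+\beta(v)$, so (1.1) forces $\beta(u)+\beta(v)\le\min\{u,v\}\le v$.

**Theorem 5.1.** *Let $\beta>0$ satisfy (1.1). There is a global equivariant dispersion functional $T^D$ which is bounded and uniformly smooth on $B(P,\eta)$ whenever $P$ is nondegenerate and $\eta<\beta(\kappa(P))$. In particular, $\varepsilon^*(T^D,P)\ge\beta(\kappa(P))$. Moreover $T^D(N(0,\Sigma))=\Sigma$ for every positive definite $\Sigma$.*

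**Proof.** Let

$$W_Q(\theta)=\big\langle(\kappa(Q),F_Q(\theta))\in U\big\rangle .$$

Fix $P$, put $v=\kappa(P)$, and let $\eta<\eta'<\beta(v)$. On $B(P,\eta)$ we have $|\kappa(Q)-v|\le\eta$. By Lemma 2.2 there are $r,R>0$ such that, for all $Q$ in this ball,

$$F_Q(\theta)\le\eta'\ \text{ if }\|\theta\|\le r,\qquad F_Q(\theta)\ge v-\eta'\ \text{ if }\|\theta\|\ge R .$$

In the first case $(\kappa(Q),F_Q(\theta))$ lies in the compact subset $[v-\eta,v+\eta]\times[0,\eta']$ of $U$. In the second case it lies outside $U$, by (5.1). Thus (4.2) holds.

By Lemma 4.4, the functional $T^D=c_0M^{-1}$, with a constant $c_0>0$, is bounded and uniformly smooth on the ball. By (4.1), $M(Q^L)=L^{-T}M(Q)L^{-1}$, so $T^D$ is equivariant. In particular $M(N(0,I))$ is a multiple of $I$, and we choose $c_0$ so that $T^D(N(0,I))=I$. □

**5.2. One strip and two strips.** The factor $1/3$ belongs to the strip metric. Consider

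$$d_2(P,Q)=\sup_{S,S'}|P(S\setminus S')-Q(S\setminus S')|,$$

where $S$ and $S'$ are strips. This pseudometric is invariant, is based on a Vapnik–Chervonenkis class, and lies between $d$ and the total variation metric $d_{TV}$. One functional can be optimal for $d$ and $d_2$ together. Its weight adapts the rule behind the modified median absolute deviation of Davies and Gather (2005), which counts only the atoms inside the interval under consideration.

**Theorem 5.2.** *There is a global equivariant dispersion functional $T$ such that, for every nondegenerate $P$,*

$$\varepsilon^*(T,P)=\kappa(P)/3,\qquad\varepsilon^*(T,P,d_2)=\varepsilon^*(T,P,d_{TV})=\kappa(P)/2 .$$

*It is uniformly smooth, with respect to $d$, on every $d$-ball or $d_2$-ball about $P$ whose radius is less than the corresponding breakdown point.*

**Proof.** With $H$ ranging over hyperplanes, put

$$N_Q(\theta)=2F_Q(\theta)+\Delta(\rho_\theta Q)-1=F_Q(\theta)-\min_H(\rho_\theta Q)(H^c).$$

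Let $W_Q(\theta)=\langle N_Q(\theta)<0\rangle$ and $T=M^{-1}$. Write $v=\kappa(P)$. We treat two cases together: $d(P,Q)\le\eta$, for which we set $i=2$, and $d_2(P,Q)\le\eta$, for which we set $i=1$. Hyperplanes are strips, so in the second case

$$|(\rho_\theta Q)(H^c)-(\rho_\theta P)(H^c)|\le\eta. \tag{5.2}$$

Let $\theta\to0$. Then $F_Q(\theta)\le\eta+o(1)$ and $(\rho_\theta Q)(H^c)\ge v-i\eta-o(1)$, uniformly in $Q$ and $H$. For $i=2$ the latter follows from $(\rho_\theta Q)(H^c)\ge Q(H^c)-F_Q(\theta)$, and for $i=1$ from (5.2). Hence $N_Q(\theta)\le(i+1)\eta-v+o(1)$.

Now let $\theta\to\infty$ along a sequence with limiting direction $\xi$, and put $H=\xi^\perp$. By Lemma 2.2 and (5.2), $F_Q(\theta)\ge v-\eta-o(1)$ and $(\rho_\theta Q)(H^c)\le i\eta+o(1)$. Hence $N_Q(\theta)\ge v-(i+1)\eta-o(1)$.

So (4.2) holds on the ball if $(i+1)\eta<v$. Lemma 4.4 and (4.1) give smoothness, equivariance and the lower bounds. Equality follows from Corollary 3.1 and (2.1). □

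## 6. Global regression functionals.

**6.1. Preliminaries.** If much mass lies on a hyperplane $y=x^Tb$, the weight of Theorem 5.1 on $\mathbb R^{k+1}$ need not have bounded support. At such distributions we shall use an average of the exact fits. To pass smoothly between the two definitions, we must admit some exact fits whose mass alone does not keep them bounded. These will be checked against an auxiliary functional.

Let $\beta$ and $U$ be as in subsection 5.1. For $v$ near $v_0$, condition (1.1) with $u=v_0/2$ gives

$$v-2\beta(v)\ge2\beta(v_0/2)-|v-v_0| .$$

By compactness, $m(s)=\inf_{s\le v\le1}(v-2\beta(v))$ is positive on $(0,1]$. It is also nondecreasing. Put $g(w)=\frac14\int_0^{w/2}m(s)\,ds$ for $0\le w\le2$, and extend $g$ continuously to $\mathbb R$. Then $g>0$ on $(0,2]$. If $|w-v|<\beta(v)$, then $0<w/2<v$, and so

$$2\beta(v)+4g(w)\le v. \tag{6.1}$$

In this case also $w>v-\beta(v)\ge\beta(v)+4g(w)$. Hence

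$$f\le w-4g(w)\quad\text{for all }(w,f)\in\overline U. \tag{6.2}$$

For a regression distribution write $\kappa=\kappa(Q)$ and

$$\kappa_*=\kappa_*(Q)=1-\Delta(Q),\qquad f_Q(b)=Q(y\ne x^Tb).$$

Here $\Delta$ refers to all hyperplanes of $\mathbb R^{k+1}$. Thus $\kappa_*\le\kappa$, and if $\kappa_*<\kappa$, then $\kappa_*=f_Q(b)$ for some $b$.

**6.2. Two moment functionals.** For $\gamma=(\theta,\alpha)\in\mathbb R^k\times\mathbb R$ define

$$W^1_Q(\gamma)=\big\langle(\kappa,F_Q(\gamma))\in U\big\rangle,\qquad W^0_Q(\gamma)=\big\langle(\kappa,F_Q(\gamma))\in U,\ F_Q(\gamma)<\kappa_*-g(\kappa)\big\rangle .$$

The first bracket has only the coordinates $\Delta(Q_X)$ and $F_Q(\gamma)$. Consider the sets of nondegenerate distributions

$$\mathcal O_1=\{Q:(\kappa,\kappa_*)\notin\overline U\},\qquad\mathcal O_0=\{Q:\kappa_*>g(\kappa)\},$$

which are open by Lemma 2.1. On $\mathcal O_i$ put

$$b_i(Q)=-\frac{\int\alpha\theta\,W^i_Q\,d\gamma}{\int\alpha^2W^i_Q\,d\gamma},\qquad s_i(Q)=\left(\frac{\int W^i_Q\,d\gamma}{\int\alpha^2W^i_Q\,d\gamma}\right)^{1/2}.$$

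**Lemma 6.1.** *For $i=0,1$, the functional $(b_i,s_i)$ is well defined, equivariant and smooth on $\mathcal O_i$, with $s_i>0$. Let $v=\kappa(P)>0$ and $\eta<\beta(v)$. Then $(b_1,s_1)$ is bounded on $B(P,\eta)\cap\mathcal O_1$, and $(b_0,s_0)$ is bounded on $B(P,\eta)\cap\{\kappa_*\ge\beta(v)+g(\kappa)\}$.*

**Proof.** Let $P\in\mathcal O_i$ and let $\eta>0$ be small. On $B(P,\eta)$, both $\kappa$ and $\kappa_*$ are within $\eta$ of their values at $P$. By Lemma 2.2, uniformly on this ball, $F_Q(\gamma)\le2\eta$ for small $\gamma$ and $F_Q(\gamma)\ge\kappa_*(P)-2\eta$ for large $\gamma$.

For sufficiently small $\eta$, the first bound gives the lower inequality in (4.2). The second bound gives the upper inequality. For $i=0$ this is because $g(\kappa(P))>0$. For $i=1$ it is because a square about $(\kappa(P),\kappa_*(P))$ misses $U$, and so does everything above that square. Lemma 4.4 now gives smoothness.

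For $A$ as in (1.2), equation (4.1) reads $W^i_{Q^A}(\theta,\alpha)=W^i_Q(\Gamma^T\theta+\alpha h,\alpha_0\alpha)$. Equivariance follows by a change of variables.

Now let $P$ be any nondegenerate distribution, let $\eta<\beta(v)$, and put $\tau=(\beta(v)-\eta)/2$. A sequence with $\|\theta\|/\max\{1,|\alpha|\}\to\infty$ has only limiting directions of the form $(\xi,0)$. The corresponding hyperplanes have $P$-mass at most $1-v$. By Lemma 2.2 there are therefore $r,R>0$ such that, on $B(P,\eta)$,

$$\begin{aligned}F_Q(\gamma)&\le\beta(v)-\tau&&\text{if }\|\gamma\|\le r,\\ F_Q(\gamma)&\ge v-\beta(v)+\tau&&\text{if }\|\theta\|\ge R\max\{1,|\alpha|\}.\end{aligned} \tag{6.3}$$

On the sets named in the lemma, the first line and Lemma 4.3 bound $W^i_Q$ away from 0 for $\|\gamma\|\le r$. Hence $J=\int\alpha^2W^i_Q\,d\gamma$ is bounded away from 0. By the second line and (5.1), $W^i_Q$ vanishes unless $\|\theta\|<R\max\{1,|\alpha|\}$. Splitting the integrals at $|\alpha|=1$, we obtain

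$$\int W^i_Q\,d\gamma\le C+J,\qquad\int|\alpha|\,\|\theta\|\,W^i_Q\,d\gamma\le R(C+J),$$

where $C$ is the volume of $\{\|\theta\|\le R,\ |\alpha|\le1\}$. Division by $J$ completes the proof. □

**6.3. Exact fits.** Let $T^D$ be the functional of Theorem 5.1. For $b\in\mathbb R^k$ put

$$I_Q(b)=\big\langle\kappa_*>2g(\kappa)\big\rangle\,\frac{(b-b_0(Q))^TT^D(Q_X)(b-b_0(Q))}{s_0(Q)^2}$$

if $Q\in\mathcal O_0$, and $I_Q(b)=0$ otherwise. The bracket vanishes near every nondegenerate distribution outside $\mathcal O_0$. So for fixed $b$, the functional $I_Q(b)$ is smooth at all nondegenerate $Q$.

With $f=f_Q(b)$, define

$$\lambda_Q(b)=\big\langle f<\kappa_*+g(\kappa),\ \ f<\kappa-g(\kappa),\ \ I_Q(b)\operatorname{dist}((\kappa,f),U)<1\big\rangle,$$

$$\Lambda(Q)=\sum_b\lambda_Q(b),\qquad\bar b(Q)=\sum_b\lambda_Q(b)\,b\big/\Lambda(Q).$$

**Lemma 6.2.** *On the nondegenerate distributions, $\Lambda$ is invariant and smooth, and it is positive outside $\mathcal O_1$. On $\{\Lambda>0\}$ the functional $\bar b$ is equivariant and smooth. It is bounded on $B(P,\eta)\cap\{\Lambda>0\}$ if $\eta<\beta(\kappa(P))$.*

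**Proof.** Fix $P$. If $Q$ is close enough to $P$, then $\lambda_Q(b)>0$ implies $f_P(b)<\kappa(P)-g(\kappa(P))/2$, by Lemma 2.1. A proper subspace of $V_b=\{y=x^Tb\}$ projects onto a proper subspace of $\mathbb R^k$, so its $P$-mass is at most $1-\kappa(P)$. The mass of $V_b$ exceeds this by at least $g(\kappa(P))/2$. By Lemma 4.1, the sums therefore run over a fixed finite set near $P$. Smoothness follows from Lemma 4.3.

The quantities $f_Q(b)$ and $I_Q(b)$ are unchanged when $Q$ and $b$ are transformed together. This gives invariance and equivariance.

If $Q\notin\mathcal O_1$, then $(\kappa,\kappa_*)\in\overline U$, and $\kappa_*\le\kappa-4g(\kappa)$ by (6.2). So there is a $b$ with $f_Q(b)=\kappa_*$. It satisfies all three conditions in the bracket, the distance being 0. Hence $\Lambda(Q)>0$.

Finally let $Q\in B(P,\eta)$, with $v$, $\tau$ and $R$ as in (6.3). Suppose that $\lambda_Q(b)>0$ and $\|b\|\ge R$. Then

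$$f_Q(b)\ge F_Q((-b,1))\ge v-\beta(v)+\tau. \tag{6.4}$$

By (6.1) and the first condition in the bracket,

$$\kappa_*>f_Q(b)-g(\kappa)\ge\beta(v)+3g(\kappa).$$

So $(b_0,s_0)$ is bounded by Lemma 6.1, and $\langle\kappa_*>2g(\kappa)\rangle$ is bounded away from 0 by Lemma 4.3.

Since $|\kappa-v|\le\beta(v)-2\tau$, (5.1) and (6.4) show that $\operatorname{dist}((\kappa,f_Q(b)),U)\ge\tau$. The third condition in the bracket gives $I_Q(b)<1/\tau$. By Theorem 5.1, the eigenvalues of $T^D(Q_X)$ are bounded away from 0. Therefore $\|b\|$ is bounded by a constant depending only on $P$ and $\eta$. □

**6.4. The functional.** We can now answer Q3.

**Theorem 6.1.** *Let $\beta>0$ satisfy (1.1). There is a global, smooth, equivariant regression functional $T$ with $\varepsilon^*(T,P)\ge\beta(\kappa(P))$ at every nondegenerate $P$. Its value is $(b,\sigma)$ whenever the design is nondegenerate and $y=x^Tb+\sigma Z$, with $\sigma>0$ and $Z$ standard normal and independent of $x$.*

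**Proof.** We first normalize the scale. Let $\tilde Q=Q_X\otimes N(0,1)$. Then $\kappa_*(\tilde Q)=\kappa(\tilde Q)=\kappa(Q)$, so $\tilde Q\in\mathcal O_1$ by (6.2). The functional $c(Q)=s_1(\tilde Q)$ is invariant. For $|\alpha|\ge5$ we have

$$F_{\tilde Q}(\theta,\alpha)\ge1-\frac{2e}{5\sqrt{2\pi}}>\frac12 ,$$

and hence $W^1_{\tilde Q}(\theta,\alpha)=0$. Thus $c(Q)\ge1/5$.

To see that $c$ is smooth, write $1-F_{\tilde Q}(\theta,\alpha)=\int h_\alpha(\theta^Tx)\,dQ$ with $h_\alpha(t)=E\rho(t+\alpha Z)$. This function is even and decreases to 0 in $|t|$, so it is a mixture of indicators of symmetric intervals. Also $|h_\alpha'(t)|\le\Pr(|t+\alpha Z|\le e)$. A centred normal density is at most $1/|s|$ at $s$, so $|th_\alpha'(t)|\le4e$ almost everywhere. Consequently $d(P,Q)\le\eta$ implies

$$\int h_\alpha(\theta^Tx)\,dQ\le\int h_\alpha(e^{-\eta}\theta^Tx)\,dP+\eta\le\int h_\alpha(\theta^Tx)\,dP+(4e+1)\eta .$$

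So $F_{\tilde Q}(\gamma)$ is uniformly smooth in $Q$, with constants independent of $\gamma$. The argument at the start of the proof of Lemma 6.1, and the proof of Lemma 4.4, now apply to $W^1_{\tilde Q}$. They show that $c$ is smooth.

Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Define

$$\pi(Q)=\chi\left(\frac{\Lambda(Q)}{\Lambda(Q)+\langle(\kappa,\kappa_*)\notin\overline U\rangle}\right),\qquad T=\pi\cdot(\bar b,0)+(1-\pi)\cdot(b_1,s_1/c),$$

where a term with coefficient 0 is omitted. By Lemma 6.2 the denominator is positive, so $\pi$ is smooth and invariant. We have $\pi=0$ near every point at which $\Lambda=0$, and $\pi=1$ near every point outside $\mathcal O_1$. Hence $T$ is global and smooth.

It is equivariant, being a convex combination of equivariant functionals with invariant coefficients. By Lemmas 6.1 and 6.2 and the bound $c\ge1/5$, it is bounded on $B(P,\eta)$ for every $\eta<\beta(\kappa(P))$.

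At $\tilde Q$ we have $f_{\tilde Q}(b)=1$ for all $b$, so $\pi=0$. The symmetry $y\mapsto-y$ gives $b_1=0$. Thus $T(\tilde Q)=(0,1)$, and the last claim follows by equivariance. □

The scale part of $T$ can vanish, but only when some hyperplane $y=x^Tb$ carries mass greater than $1-\kappa$. Every single-valued equivariant scale vanishes when such a hyperplane carries all the mass.

## 7. The attainable breakdown points.

**Theorem 7.1.** *Let $k\ge1$ and $\beta:(0,1]\to(0,\infty)$. For dispersion functionals, and likewise for regression functionals, the following are equivalent in the strip metric.*

(i) *Some equivariant functional satisfies $\varepsilon^*(T,P)\ge\beta(\kappa(P))$ at every nondegenerate $P$.*

(ii) *$\beta(u)+\beta(v)\le\max\{u,v-u\}$ for $0<u\le v\le1$.*

(iii) *Some global, smooth, equivariant functional satisfies $\varepsilon^*(T,P)\ge\beta(\kappa(P))$ at every nondegenerate $P$.*

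**Proof.** Theorem 3.1, applied to $P=(1-v)\delta_0+vN(0,I)$, shows that (i) implies (ii). Theorems 5.1 and 6.1 show that (ii) implies (iii). Clearly (iii) implies (i). □

**Example 7.1.** The function $\beta(v)=v/3$ satisfies (ii), because $(u+v)/3=\frac23u+\frac13(v-u)$. By Corollary 3.1, the resulting functionals have breakdown point exactly $\kappa(P)/3$ everywhere. Thus Theorem 6.4 of Davies (1993) holds with Fréchet differentiability in place of Lipschitz continuity, and it holds for regression as well. Its breakdown point cannot be raised at any distribution without being lowered at another.

**Example 7.2.** For $1/3\le q<1/2$ let

$$\beta_q(v)=\max\{(1-2q)v,\ q-(1-v)\}.$$

We check (ii), noting that $\beta_q\le q$. If $\beta_q(u)$ is given by the second term, then $\beta_q(u)+\beta_q(v)\le u+2q-1\le u$. If both values are given by the first term, Example 7.1 applies. In the remaining case,

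$$\beta_q(u)+\beta_q(v)=(1-q)u+q(1-u)-(1-v)\le\max\{u,1-u\}-(1-v)\le\max\{u,v-u\}.$$

There are therefore global smooth functionals with breakdown point at least $q$ whenever $\kappa(P)=1$, and at least $1/2-q$ whenever $\kappa(P)=1/2$. By Theorem 3.1 with $u=1/2$ and $v=1$, neither number can be increased without decreasing the other.
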